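\documentclass[journal,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand\E{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\cP{\mathcal P}
\newcommand\cI{\mathcal I}

\begin{document}

\title{The Information in One Site about a Covarion Process on a Known Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a covarion model a site switches among hidden classes, each with its own substitution rates. We determine how much one site reveals about such a process when the dated tree is known and many taxa are sampled. The process is assumed irreducible, with distinct classes of which all but at most one allow every substitution. It need not be reversible or generic, and the number of classes is arbitrary. If every clade has infinite total length, one site determines the process almost surely. On Kingman's coalescent with $n$ taxa, the Fisher information in each parameter direction is asymptotic to an explicit constant times $\log n$, $\log\log n$, or $\log\log\log n$. The first order belongs to substitution rates, and the second to switching rates. The third occurs only when two classes agree in their rates out of some base. An estimator that is not given the number of classes attains the corresponding orders of error. For more general hidden-state models, every iterated logarithm occurs. On Yule trees with large birth rate $b$ and at least $b^3$ expected taxa, the information about switching is smaller than that about substitution by a factor of order $b\log b$, provided all substitution rates are positive and the classes differ at every base.
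\end{abstract}

\begin{IEEEkeywords}
phylogenetics, covarion models, hidden rates, identifiability, Fisher information, coalescent
\end{IEEEkeywords}

\section{Introduction}

Many models used in phylogenetics describe events that are never observed. Before trusting an estimate of the rate of such events, one would like to know that the data determine that rate, and how much data are needed. These questions are pressing for covarion models, in which a site moves among hidden classes as it descends the tree. The idea is due to Fitch and Markowitz \cite{FM}, and its Markov formulation to Tuffley and Steel \cite{TS}. Versions of the model are applied to sequence alignments \cite{Galt,Huel,Baele}. Under the name `hidden rates model' it is also fitted to a \emph{single} character on a large dated tree \cite{BOD}.

The basic identifiability results are those of Allman and Rhodes. For reversible models with $c$ classes and $\kappa$ observable states, they showed that the tree is generically identifiable if $c<\kappa$ \cite{AR06}. They then showed that the numerical parameters are generically identifiable on binary trees with at least seven leaves, if $c<\kappa$ or, for some submodels, $c\le\kappa$ \cite{AR09}. They left open the combination of switching with rate variation across sites. For mixtures without switching, large trees are known to permit many more classes \cite{RS,KS}, and Mossel and Roch \cite{MR} used large trees to estimate the rates of individual sites.

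The theorems of \cite{AR06,AR09} start from the exact distribution of site patterns. They therefore do not apply to a single character, and they do not say how precisely any parameter can be estimated. For one character, Ho, Dinh, Matsen and Suchard \cite{HDMS} proved consistency of maximum likelihood under the two-state symmetric model, and Gascuel and Steel \cite{GS} studied a trade-off between estimating rates and estimating the root state. Neither work has hidden classes. Weibel \cite{Weibel} treats hidden Markov models on the complete binary tree, with an observation at every node and with identifiability assumed. On a coalescent tree with $n$ leaves, it is classical that the information about a mutation rate grows like $\log n$, which is the order of the length of the tree \cite{Watt,FuLi}. We know of no corresponding result for hidden switching.

\smallskip

Here we show that hidden rates obey a different law. A switch of class is seen only through the substitutions that follow it. A coalescent tree carries on the order of $\log n$ substitutions, and the subtree joining them has length of order $\log\log n$. Only switches on this smaller tree leave a trace. If two hidden states can be told apart only by their subsequent switches, the same reduction takes place again.

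We prove that this accounting is exact to first order. Every parameter direction has a \emph{level} $k$, which is read off from the rate matrix, and its Fisher information is asymptotic to an explicit multiple of the $(k+1)$-fold logarithm of $n$. The information diverges at every level, and indeed one site on a sufficiently dense tree determines the whole process, with no bound on $c$ and no genericity condition. We also find the order of the information on Yule trees with short edges.

Throughout, the tree and its edge lengths are known and the number of taxa is large. Thus our results do not contain those of \cite{AR09}, where seven taxa suffice and edge lengths are unknown.

\smallskip

Section \ref{sec:param} defines the models and levels, and Section \ref{sec:results} states the theorems and sketches the arguments. The proofs occupy the remaining sections.

\section{The Models and the Levels of Their Parameters}\label{sec:param}

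As in \cite{AR09}, observable states are called \emph{bases}, and $[\kappa]=\{1,\dots,\kappa\}$ with $\kappa\ge2$. A \emph{hidden-state model} consists of a finite set $\Omega$ of states, a map from $\Omega$ onto $[\kappa]$ giving the base of each state, and an irreducible rate matrix $R$ on $\Omega$. On a rooted metric tree, the root state is drawn from the stationary vector $\mu$ of $R$, and the chain runs down the edges, independently on daughter lineages. We write $X_z$ for the state at a point $z$. A \emph{site} is the list $Y$ of bases at the leaves. Since edge lengths are known, $R$ is not normalized.

A \emph{covarion model} is a hidden-state model on $\Omega=[c]\times[\kappa]$, where $(i,j)$ has class $i$ and base $j$, with the following properties.
\begin{enumerate}
\item[(1)] The \emph{substitution} $(i,j)\to(i,j')$ has rate $Q_i(j,j')$. The rate matrices $Q_i$ are distinct, and all but at most one have positive off-diagonal entries.
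\item[(2)] The \emph{switch} $(i,j)\to(i',j)$ has rate $S_{ii'}(j)\ge0$.
\item[(3)] No transition changes both class and base.
\end{enumerate}
This is the general model of \cite{AR09}, with irreducibility required and reversibility dropped. It is \emph{scaled} if $Q_i=r_iQ$, where $Q$ has positive off-diagonal entries, and $S_{ii'}(j)=s_{ii'}$.

\smallskip

For $B\subseteq\Omega$ put $R(x,B)=\sum_{y\in B}R(x,y)$. Let $\cP_0$ be the partition of $\Omega$ by bases. Let $\cP_{k+1}$ place $x$ and $x'$ together when they share a block of $\cP_k$ and
$$R(x,B)=R(x',B)\quad\text{for all }B\in\cP_k.$$
Thus $R(A,B)$ is well defined for $A\in\cP_{k+1}$ and $B\in\cP_k$. If $V_k$ is the algebra of functions constant on the blocks of $\cP_k$, then $V_k\subseteq V_{k+1}$ and $RV_k\subseteq V_{k+1}$.

This is the usual refinement toward the coarsest lumping of a Markov chain \cite{KSn,LS}. The model is \emph{reduced} if some $\cP_k$ consists of singletons. A model that is not reduced produces the same data as a smaller, lumped one. We will see that every covarion model is reduced. We call a covarion model \emph{separated} if $\cP_1$ already consists of singletons. This means that for each base $j$ the $j$th rows of $Q_1,\dots,Q_c$ are distinct. All scaled models are separated, as are generic covarion models.

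A \emph{direction} is a matrix $\Delta$ with zero row sums that vanishes wherever $R$ does. Its \emph{level} is the least $k$ with $\Delta V_k\ne0$. In a reduced model every non-zero direction has a level. With $0/0=0$, set
$$\|\Delta\|_k^2=\sum_{x}\mu_x\sum_{B\in\cP_k,\ x\notin B}\frac{\Delta(x,B)^2}{R(x,B)}.$$
This is positive if $\Delta$ has level $k$. We write $\|\Delta\|^2$ for the same sum taken over the partition into singletons. On a finite tree $T$, the \emph{score} and \emph{Fisher information} of one site are
\begin{gather*}
\widehat Z(\Delta)=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\log\PP_{R+\epsilon\Delta}(Y\mid T),\\
\cI_T(\Delta)=\E[\widehat Z(\Delta)^2\mid T].
\end{gather*}
Submodels, such as the reversible ones, are handled by restricting $\Delta$.

\begin{example}
In a separated covarion model, a direction that changes some substitution rate has level 0. A non-zero direction that changes only switching rates has level 1.
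\end{example}

\begin{example}\label{ex:triple}
Order the states as $(1,1),(1,2),(2,1),(2,2)$, and for $\theta>0$ let
$$R=\begin{pmatrix}-1-2\theta&1&2\theta&0\\1&-2&0&1\\ \theta&0&-1-\theta&1\\0&1&2&-3\end{pmatrix}.$$
This covarion model is reversible, with $\mu=(1,1,2,1)/5$. The states $(1,1)$ and $(2,1)$ share a block of $\cP_1$. Hence $\Delta=dR/d\theta$ has level 2, and $\|\Delta\|_2^2=4/(5\theta)$.
\end{example}

\begin{example}\label{ex:path}
Let the chain step between neighbors in $\{0,1,\dots,d\}$, where state 0 shows one base and all other states show another. For $k<d$ the blocks of $\cP_k$ are $\{0\},\dots,\{k\}$ and $\{k+1,\dots,d\}$. The rate from $k$ to $k+1$ has level $k$, so all levels occur among hidden-state models.
\end{example}

\smallskip

A tree is \emph{dated} if all its leaves are at the same finite distance from the root. The \emph{age} of a point is its distance to the leaves below it. We allow countably many taxa, in which case the tree is the union of their ancestral lines. We write $|U|$ for the length of a subset $U$, and $L(z)$ for the length of the part of the tree below $z$. A dated tree is \emph{thick} if $L(z)=\infty$ for every point $z$ of positive age.

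In \emph{Kingman's coalescent} \cite{King} each pair of lineages merges at rate 1. We denote by $T_n$ the tree spanned by the first $n$ taxa of the infinite coalescent, and put
$$\ell_0=\log n,\qquad \ell_{k+1}=\log\ell_k.$$
The states of the taxa are exchangeable, so they have a random vector $\xi$ of limiting frequencies, with $\E\xi=\mu$.

A \emph{Yule tree} of age $H$ grows from one lineage, with each lineage splitting at rate $b$. Its expected number of taxa is $\bar n=e^{bH}$.

\section{Statement of Theorems and Overview}\label{sec:results}

The first result concerns identifiability.

\begin{thm}\label{thm:thick}
Let $T$ be a thick dated tree. There is a rule, depending only on $T$, which for every reduced hidden-state model recovers almost surely from one site both the model and the state of every taxon, up to renaming of states. For every covarion model it recovers $c$ and all rates, up to permutation of classes.

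If $T$ is not thick, then under any covarion model with $c\ge2$ the class of some taxon is not almost surely determined by the site, even when $R$ is known.
\end{thm}

As the rule does not depend on $R$, it may be applied to a site whose rate matrix is random. This gives the following, which includes gamma-distributed rates across sites.

\begin{cor}
Suppose each site draws its own covarion model from an arbitrary distribution. On a known thick dated tree, the law of a site determines that distribution, up to permutation of classes.
\end{cor}

Our main theorem says how fast the information accumulates.

\begin{thm}\label{thm:info}
Fix a reduced hidden-state model and a direction $\Delta$ of level $k$. On Kingman's coalescent,
$$\frac{\cI_{T_n}(\Delta)}{2\ell_k}\longrightarrow\|\Delta\|_k^2\quad\text{in }L^1\text{ as }n\to\infty.$$
If $\Delta'$ has level $j\ne k$, then $\E[\widehat Z(\Delta)\widehat Z(\Delta')\mid T_n]/\sqrt{\ell_j\ell_k}$ tends to 0 in $L^1$.
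\end{thm}

The orders of error suggested by this formula can be attained.

\begin{thm}\label{thm:est}
Fix a hidden-state model.

(a) There is a procedure that uses only $T_n$ and one site, and works in rounds $k=0,1,\dots$, with the following property. For each fixed $k$, with probability tending to 1, round $k$ produces one label for each block of $\cP_{k+1}$, and estimates $\widehat R_k(A,B)$ for $A\in\cP_{k+1}$, $B\in\cP_k$, $A\not\subseteq B$. All entries of $\xi$ are almost surely positive. Jointly over finitely many rounds, the variables
$$\sqrt{2\xi(A)\ell_k}\,\big(\widehat R_k(A,B)-R(A,B)\big)$$
converge in law to independent centered normal variables with variances $R(A,B)$.

(b) Let $\Delta$ have level $k$, and suppose $s_n\ge1$ and $s_n\delta_n^2\ell_k\to0$. Consider the joint law of $T_n$ and $s_n$ independent sites on it. The total variation distance between these laws under $R$ and under $R+\delta_n\Delta$ tends to 0.
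\end{thm}

\begin{cor}\label{cor:cov}
From one site on $T_n$, the substitution rates of a separated covarion model can be estimated with error $O_P((\log n)^{-1/2})$, and its switching rates with error $O_P((\log\log n)^{-1/2})$. For positive rates these orders are optimal, in the sense of Theorem \ref{thm:est}(b). In any covarion model all rates can be estimated with error $O_P((\log\log\log n)^{-1/2})$, and this order is optimal for $\theta$ in Example \ref{ex:triple}.
\end{cor}

These limits are for fixed $R$, and we claim no uniformity near models where the partitions change. The procedure is meant to show that the orders can be reached, and is not tuned for trees of practical size. The inequality behind part (b), Lemma \ref{lem:dom}, holds on every finite tree.

Switching is also harder to see on Yule trees.

\begin{thm}\label{thm:yule}
Fix a separated covarion model whose substitution rates are all positive, and a direction $\Delta\ne0$. For Yule trees with $b$ sufficiently large and $\bar n\ge b^3$,
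$$\E\,\cI_T(\Delta)\asymp\begin{cases}\bar n/b&\text{if $\Delta$ has level 0,}\\ \bar n/(b^2\log b)&\text{if $\Delta$ has level 1.}\end{cases}$$
The implied constants and the threshold for $b$ depend only on $R$ and $\Delta$.
\end{thm}

\smallskip

The proofs rest on one observation. A clade of small age and great total length is almost entirely in the state $x$ of its root. If we know the $\cP_k$-blocks of its leaves, then counting changes reveals the rates $R(x,B)$, and hence the $\cP_{k+1}$-block of $x$. Section \ref{sec:count} makes this precise, and Section \ref{sec:thick} iterates it on a thick tree.

Section \ref{sec:bound} proves a converse. We generate the process from Poisson marks, and show that a direction of level $k$ affects the data only through points that have a chain of $k$ marks below them. On the coalescent these points have total length about $2\ell_k$.

In Section \ref{sec:est} we show that nearly all of this length can be used. One round of counting turns a labeled coalescent tree with $n$ leaves into a more finely labeled coalescent tree with $(\log n)^{1-o(1)}$ leaves. The main difficulty is to keep the labeling errors few enough for the round to be repeated. Section \ref{sec:info} deduces Theorem \ref{thm:info}, and Section \ref{sec:yule} treats Yule trees.

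Below, $C$ and $\gamma$ denote positive constants that may depend on the model and the direction, and may change from line to line. `With high probability' means with probability tending to 1.

\section{Refining States and Counting Changes}\label{sec:count}

\begin{lem}\label{lem:depth}
In a covarion model $\cP_2$ consists of singletons. Moreover, the bases of the states and the zero pattern of $R$ determine the classes.
\end{lem}

\begin{IEEEproof}
Suppose $(i,j)$ and $(i',j)$ share a block of $\cP_2$, with $i\ne i'$. We may assume $Q_i$ has positive off-diagonal entries. The $j$th rows of $Q_i$ and $Q_{i'}$ agree. For $l\ne j$, the state $(i,j)$ enters the $\cP_1$-block of $(i,l)$ at a positive rate, so $(i',j)$ does too. The only state of base $l$ that $(i',j)$ can enter is $(i',l)$. So $(i,l)$ and $(i',l)$ share a block of $\cP_1$, and the $l$th rows agree. Thus $Q_i=Q_{i'}$, a contradiction.

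Now join two states if they have different bases and there is a positive rate between them. The components of size $\kappa$ are classes, and any states left over form the one remaining class.
\end{IEEEproof}

We construct the process by uniformization \cite{Jensen}. Fix $q>\max_x|R(x,x)|$ and put $K=I+R/q$. Place \emph{marks} on the tree as a Poisson process of rate $q$. Each mark carries an independent random map of $\Omega$, which sends $x$ to $y$ with probability $K(x,y)$. The state changes only at marks, by application of these maps.

Comparing leaves along disjoint paths is a familiar device, used for instance in \cite{MR,HDMS}. We need it in the following form.

\begin{lem}\label{lem:paths}
A finite dated tree of age $h$ and length $L$ contains edge-disjoint leaf-to-leaf paths of total length $\Lambda\ge(L-h)/2$.

Condition on the root state being $x$, and let $B_0\ni x$ and $B$ be disjoint sets of states. Let $N$ count the paths with one end in $B_0$ and the other in $B$. Let $\widetilde N$ count the marks on the paths whose maps send $x$ into $B$. Then $\widetilde N$ is Poisson with mean $\Lambda R(x,B)$, and
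$$|N-\widetilde N|\le J,\qquad \E J\le2q^2h\Lambda.$$
Here $J$ counts ordered pairs of distinct marks, the first on one of the paths and the second on the same path or above its highest point.
\end{lem}

\begin{IEEEproof}
Choose a uniformly random set of leaves of even size, and keep the edges with an odd number of chosen leaves below them. Every edge other than a stem at the root is kept with probability $1/2$. The kept edges have even degree at all non-leaf vertices, so they split into paths between leaves. Some choice therefore gives the required length.

Suppose a path has $r$ marks on it and $r'$ above it. If $r=0$ or $(r,r')=(1,0)$, it contributes equally to $N$ and $\widetilde N$. Otherwise the contributions differ by at most $r\le r(r-1+r')$. Finally, a path and the line above it have total length at most $2h$.
\end{IEEEproof}

\section{Identifying the Process on a Thick Tree}\label{sec:thick}

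\begin{IEEEproof}[Proof of Theorem \ref{thm:thick}]
Suppose we know which taxa have states in a common block of $\cP_k$, as we do for $k=0$. Fix a taxon $v$. For each small $h=2^{-r}$, thickness and Lemma \ref{lem:paths} give finitely many edge-disjoint paths, of total length $\Lambda\ge1/h$, below the ancestor of $v$ of age $h$. They are chosen using $T$ alone.

Let $x$ be the state of this ancestor and $B_0$ its block. For any other block $B$,
$$\E\,|N/\Lambda-R(x,B)|\le2q^2h+\sqrt{qh}.$$
These bounds are summable in $r$. Also $x=X_v$ for all large $r$, since the ancestral line of $v$ carries finitely many marks. Hence the number of paths joining the block of $X_v$ to $B$, divided by $\Lambda$, converges almost surely to $R(X_v,B)$. In particular this rate is 0 if $B$ occurs at no taxon. The limits tell us which taxa share a block of $\cP_{k+1}$.

Since the model is reduced, repeating this for all $k$ sorts the taxa by state and gives all rates out of each state that occurs. The set of states that occur is closed under transitions, so by irreducibility it is $\Omega$. The claim for covarion models follows from Lemma \ref{lem:depth}.

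Conversely, suppose $z$ has positive age and $L(z)<\infty$, and let $v$ be a taxon below $z$. Choose a switch $x\to x'$ of positive rate. Given $X_z=x$, consider two events. In one, no transition occurs below $z$. In the other, the only transition below $z$ is $x\to x'$, on the line to $v$. Both have positive probability and are independent of the rest of the tree. They give the same bases below $z$, but different classes at $v$.
\end{IEEEproof}

\section{Bounding the Information on Any Tree}\label{sec:bound}

Let $T$ be a finite tree. A mark has \emph{rank} 0 if there is no mark below it. Otherwise its rank is one more than the largest rank below it. Let $U_0=T$, and for $k\ge1$ let $U_k$ be the set of points with a mark of rank $k-1$ strictly below them. This set contains the ancestors of its points, and the marks in it are exactly those of rank at least $k$.

Let $n_{xy}$ count the transitions $x\to y$ on $U_k$, and let $o_x$ be the length of $U_k$ spent in state $x$. With a dot denoting the derivative in direction $\Delta$, put
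\begin{equation}\label{eq:Z}
Z=\frac{\dot\mu}{\mu}(X_{\rm root})+\sum_{x\ne y}\frac{\Delta(x,y)}{R(x,y)}\big(n_{xy}-R(x,y)o_x\big).
\end{equation}

\begin{lem}\label{lem:dom}
Suppose $k=0$ or $\Delta V_{k-1}=0$. Then $\widehat Z(\Delta)=\E[Z\mid Y]$, and
$$\cI_T(\Delta)\le\E Z^2=\sum_x\frac{\dot\mu_x^2}{\mu_x}+\|\Delta\|^2\,\E|U_k|.$$
For small $\delta$, the Kullback--Leibler divergence between the laws of $Y$ under $R$ and $R+\delta\Delta$ is at most $C\delta^2(1+\E|U_k|)$. If the root state is fixed, the same statements hold with the terms in $\dot\mu$ omitted.
\end{lem}

\begin{IEEEproof}
Use the same $q$ for all small $\delta$. Let $\pi$ be the set of positions of the marks of rank less than $k$. Its law does not depend on $\delta$, and it determines $U_k$. The configurations of marks giving rise to $\pi$ are exactly the unions of $\pi$ with a finite subset of $U_k$. The Poisson density factors over such a union. So, given $\pi$, the marks on $U_k$ are Poisson of rate $q$, and the history on $U_k$ is the Markov process with rate matrix $R+\delta\Delta$.

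Now condition also on this history, including the root state. The probability of a pattern of bases is a product over the subtrees hanging from $U_k$ (or from the root, if $U_k$ is empty). Each factor is a function on $\Omega$, evaluated at the state where the subtree is attached. The function is computed upward from indicators of bases. We take pointwise products at vertices, and apply $K+\delta\Delta/q$ at each mark of $\pi$.

We claim that just below a mark of rank $r<k$ this function lies in $V_r$ and does not depend on $\delta$. Indeed, if this holds at a mark, then $\Delta$ annihilates the function, because $V_r\subseteq V_{k-1}$. So just above the mark the function lies in $V_{r+1}$ and does not depend on $\delta$. Since the $V_r$ are increasing algebras, the claim follows by induction.

Thus $Y$ is obtained from $\pi$ and the history on $U_k$ by a random mechanism that does not involve $\delta$. The score of those larger data is (\ref{eq:Z}), which gives $\widehat Z(\Delta)=\E[Z\mid Y]$. Given $\pi$, traverse $U_k$ with parent edges before daughter edges. The terms in the sum in (\ref{eq:Z}) are then orthogonal martingales, and $\E[o_x\mid\pi]=\mu_x|U_k|$. This gives $\E Z^2$. The divergence for the larger data is $O(\delta^2)$ at the root and $O(\delta^2)$ per unit length, and passing to $Y$ cannot increase it.
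\end{IEEEproof}

\begin{rem}
For a direction that changes only switching rates, in any covarion model and on any finite tree, the lemma gives
$$\cI_T(\Delta)\le\sum_x\frac{\dot\mu_x^2}{\mu_x}+\|\Delta\|^2\int_T\big(1-e^{-qL(z)}\big)\,dz.$$
\end{rem}

\smallskip

We will use the following standard facts about the coalescent \cite{King,Ber}.
\begin{itemize}
\item The times $\tau_j$ spent with $j$ lineages are independent exponential variables of mean $2/(j(j-1))$, independent of the order of mergers.
\item Read from the root, each split falls on a uniformly chosen lineage.
\item Given the tree below a merger, the tree above it is again a coalescent. So is the tree spanned by any given subset of the lineages.
\end{itemize}
Thus $\sum_{j=2}^aj\tau_j$ has the law of twice the maximum of $a-1$ standard exponentials. For each $p\ge1$ we get
\begin{equation}\label{eq:tau}
\Big\|\sum_{j=2}^aj\tau_j\Big\|_{L^p}\le2\log a+C_p,\quad\Big\|\sum_{j>a}\tau_j\Big\|_{L^p}\le\frac{C_p}a.
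\end{equation}

\begin{lem}\label{lem:U}
On $T_n$, for fixed $k$ and $p$ and large $n$, the $L^p$ norm of $|U_k|$ is at most $2\ell_k+C_{k,p}$.
\end{lem}

\begin{IEEEproof}
For $k=0$ this is (\ref{eq:tau}). Assume it for $k$ and all $p$. The number $\nu$ of marks in $U_k$ is conditionally Poisson with mean $q|U_k|$, so each of its $L^p$ norms is $O(\ell_k)$. At any age, each lineage of $U_{k+1}$ has one of these marks below it, so there are at most $\nu$ such lineages. With $a=\lceil\ell_k\rceil$ it follows that
$$|U_{k+1}|\le\sum_{j=2}^aj\tau_j+\nu\sum_{j>a}\tau_j.$$
Now apply (\ref{eq:tau}) and the Cauchy--Schwarz inequality.
\end{IEEEproof}

Divergence adds over independent sites. So Lemmas \ref{lem:dom} and \ref{lem:U}, with Pinsker's inequality, prove Theorem \ref{thm:est}(b).

\section{Estimating Rates on the Coalescent}\label{sec:est}

The vector $\xi$ has the stationary law of a Wright--Fisher diffusion. We need only that it avoids the boundary, and include a short proof.

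\begin{lem}\label{lem:xi}
Almost surely $\xi_x>0$ for all $x$.
\end{lem}

\begin{IEEEproof}
Given $\xi$, the states of the taxa are independent with law $\xi$. So $f_j=\E(1-\xi_x)^j$ is the probability that none of $j$ taxa has state $x$. Conditioning on the most recent merger or mark among their lineages gives
$$\binom j2(f_{j-1}-f_j)=j\,\E\big[(\xi R)_x(1-\xi_x)^{j-1}\big].$$
Divide by $j$. The left side becomes $\frac12\E[(j-1)\xi_x(1-\xi_x)^{j-1}]$, which tends to 0 by bounded convergence. Hence $\E[(\xi R)_x;\ \xi_x=0]=0$. So almost surely $\xi_x=0$ forces $\xi_y=0$ whenever $R(y,x)>0$. By irreducibility it would force $\xi=0$, which is impossible.
\end{IEEEproof}

\smallskip

We now describe one round of the procedure. Its input is a dated binary tree with $n$ labeled leaves. Put
$$w=\log\log n,\quad\eta=\frac1{\log w},\quad m=\Big\lfloor\frac{\eta\log n}{w^2}\Big\rfloor.$$
(If $n$ is so small that we do not have $0<\eta<1$ and $m\ge2$, the procedure stops.)
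\begin{enumerate}
\item[(1)] Cut the tree at the first age $h$ at which there are $m$ lineages. This gives subtrees $a=1,\dots,m$ below the cut, of lengths $L_a$. \emph{Retain} those with $L_a\ge w^2$.
\item[(2)] Let $\beta_a$ be the most common label in subtree $a$. For each label $B$, let $N_a(B)$ be the parsimony score on $a$ of the binary character that records whether a leaf has label $B$.
\item[(3)] Two retained subtrees are at infinite distance if their labels $\beta_a$ differ. Otherwise their distance is the largest difference between their values of $N_a(B)/L_a$, over $B\ne\beta_a$. Call $a$ \emph{central} if at least $\sqrt m$ retained subtrees lie within $2\eta$ of it. Join central subtrees within $6\eta$ of each other, and call the components \emph{clusters}. Assign the other retained subtrees to clusters arbitrarily. If none is central, use a single cluster.
\item[(4)] For a cluster $A$, set
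$$\widehat R(A,B)=\sum_{a\in A}N_a(B)\Big/\sum_{a\in A}L_a.$$
\item[(5)] Output the tree spanned by the roots of the retained subtrees, with each of its leaves labeled by its cluster.
\end{enumerate}
Round 0 starts from $T_n$ labeled by bases. Each later round starts from the output of the one before, with ages measured from its leaves. Note that the successive trees and cuts depend on $T_n$ alone.

In the next three lemmas the input is a coalescent tree with $n\to\infty$ leaves, carrying the stationary process. We write $x_a$ for the state at the root of subtree $a$.

\begin{lem}\label{lem:geom}
We have $h=O_P(1/m)$ and $\max_aL_a=O_P(w^4)$. The retained subtrees number $(1-o_P(1))m$, and have total length $(2+o_P(1))\log n$. Given their number, the output tree is a coalescent.

The frequency of each state among the retained $x_a$, whether unweighted or weighted by $L_a$, differs by $o_P(1)$ from its frequency among the leaves of the input.
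\end{lem}

\begin{IEEEproof}
The claims on $h$ and on the output tree follow from the facts listed in Section \ref{sec:bound}. Order the subtrees at random, and let $d_a(j)$ be the number of lineages in subtree $a$ when there are $j$ in all. These numbers form a P\'olya urn. So there is a vector $p$, uniform on the simplex, given which $d_a(j)-1$ is binomial with parameters $j-m$ and $p_a$. Since $L_a=\sum_{j=m+1}^n\tau_jd_a(j)$,
$$\E[L_a\mid p]=Gp_a+O(1/m),\qquad G=\sum_{j=m+1}^n\frac{2(j-m)}{j(j-1)},$$
and $G\sim2\log n$. The fluctuations of the $\tau_j$ contribute at most $\sum_{j>m}4/(j-1)^2$ to the conditional variance. Those of the $d_a(j)$ contribute at most $(\sum_{j>m}\sqrt j\,\E\tau_j)^2$. Both are $O(1/m)$. Summing over $a$ gives
$$\max_a|L_a-Gp_a|=O_P(1).$$

Now $\PP(p_a\le s)\le ms$ and $\max_ap_a=O_P((\log m)/m)$. So a fraction $O_P(\eta)$ of the subtrees is discarded, and $\max_aL_a=O_P(w^4)$. The length below the cut is $(2+o_P(1))\log n$, of which at most $mw^2\le\eta\log n$ is discarded.

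The $x_a$ are exchangeable and independent of the tree below the cut. Take any probability weights determined by that lower tree. The mean square difference between the weighted and unweighted frequencies of a state among all the $x_a$ is then at most the expectation of the largest weight. Apply this to the two weightings in the statement, and to the weights $d_a(n)/n$. In each case the largest weight is $o_P(1)$. Finally, given the tree, a leaf of subtree $a$ differs from $x_a$ with probability at most $qh$.
\end{IEEEproof}

Suppose from now on that, with high probability, the input labels correspond to the blocks of $\cP_k$. Suppose also that the number $e$ of mislabeled leaves satisfies
\begin{equation}\label{eq:err}
e=O_P(w^2).
\end{equation}
The errors may depend on the process in any way. For $B\in\cP_k$ with $x_a\notin B$, let $\widetilde N_a(B)$ count the marks in subtree $a$ whose maps send $x_a$ into $B$, and put
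$$D_a(B)=\widetilde N_a(B)-R(x_a,B)L_a.$$
Given the tree and the process above the cut, the $D_a(B)$ are independent centered Poisson variables.

\begin{lem}\label{lem:pars}
We have
$$\sum_a\sum_{B\not\ni x_a}|N_a(B)-\widetilde N_a(B)|=O_P(w^2/\eta).$$
\end{lem}

\begin{IEEEproof}
The \emph{zone} of a mark is the part of its subtree below the upper end of the edge carrying the mark. Call a mark \emph{isolated} if its edge has a sibling in the subtree, its zone contains no other mark, and it lies in no other mark's zone. Let $J_a$ count the marks of subtree $a$ that are not isolated, and let $I$ count the isolated ones that send $x_a$ into $B$. Clearly $I\le\widetilde N_a(B)\le I+J_a$.

An isolated mark has no mark above it in the subtree, so it acts on $x_a$. With correct labels, the true history therefore shows $N_a(B)\le I+J_a$. The zones of the $I$ marks are disjoint, and each contains leaves both in and out of $B$. So $N_a(B)\ge I$. Relabeling one leaf changes a parsimony score by at most 1. By (\ref{eq:err}) it remains to show that $\sum_aJ_a=O_P((\log n)/m)$.

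Let $v_j$ be the vertex at which $j$ lineages become $j-1$, and let $h_j$ be its age. Count the marks on stems, and the pairs of marks of which one lies in the zone of the other. This bounds the expectation of $\sum_aJ_a$, given the tree, by
$$qmh+2q^2h\sum_aL_a+4q^2\sum_{j>m}h_jL(v_j).$$
The first two terms are $O_P((\log n)/m)$. When there are $i\ge j$ lineages, the expected number descended from $v_j$ is $2i/j$, independently of the times. So (\ref{eq:tau}) gives
$$\E[h_jL(v_j)]=\frac2j\,\E\Big[h_j\sum_{i=j}^ni\tau_i\Big]\le\frac{C\log n}{j^2},$$
and we sum over $j>m$.
\end{IEEEproof}

\begin{lem}\label{lem:round}
Suppose also that the frequency of each state among the input leaves is bounded away from 0 in probability. Then with high probability the clusters correspond to the blocks of $\cP_{k+1}$. The number of retained subtrees whose cluster is not the block of $x_a$ is $O_P((\log w)^2)$. These subtrees contribute $o_P(\sqrt{\log n})$ to each of $\sum L_a$, $\sum N_a(B)$ and $\sum\widetilde N_a(B)$.
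\end{lem}

\begin{IEEEproof}
Call a retained subtree \emph{accurate} if $\beta_a$ is the block of $x_a$ and $|N_a(B)/L_a-R(x_a,B)|\le\eta$ for every other $B$.

A retained subtree has at least $w^2/h$ leaves. So by (\ref{eq:err}), with high probability, less than a fifth of the leaves of each one are mislabeled. Given the tree, the probability that more than a quarter of the leaves of $a$ differ from $x_a$ is at most $4qh$. Hence $\beta_a$ is wrong for only $O_P(1)$ retained subtrees.

For a retained subtree, Poisson tail bounds give
$$\PP\big(|D_a(B)|>\eta L_a/2\big)\le2e^{-\gamma\eta^2w^2}=o(1/m),$$
because $\log m\le w$. By Lemma \ref{lem:pars}, only $O_P(\eta^{-2})$ subtrees have $|N_a(B)-\widetilde N_a(B)|>\eta w^2/2$ for some $B$. Thus all but $O_P(\eta^{-2})$ retained subtrees are accurate.

Each block $A\in\cP_{k+1}$ has a \emph{center}, consisting of its $\cP_k$-block and its rates into the other $\cP_k$-blocks. These centers are distinct by the definition of $\cP_{k+1}$. With high probability each center has at least $\sqrt m$ accurate subtrees, by Lemma \ref{lem:geom}, and fewer than $\sqrt m$ retained subtrees are inaccurate. Then every accurate subtree is central, and every central subtree is within $3\eta$ of a center. Once $12\eta$ is less than the distance between any two centers, there is exactly one cluster for each center, and accurate subtrees are correctly assigned.

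Finally, by Lemma \ref{lem:geom} and Poisson tails, the largest length and the largest number of marks in any subtree are $O_P(w^4)$. Also $N_a(B)$ is at most the number of marks and mislabeled leaves in $a$. So the contributions in question are $O_P(w^5)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:est}(a)]
The output of a round has $n'=(1-o_P(1))m$ leaves. Therefore
$$\log n'=(1+o_P(1))w,\qquad\log\log n'=\log w+o_P(1).$$
By Lemma \ref{lem:round}, the output satisfies (\ref{eq:err}) for the next round. That $n'$ is random does no harm. We condition on it in the estimates for the tree and marks, and the labeling errors enter only through their number.

By induction, starting from Lemma \ref{lem:xi}, the lemmas apply in each fixed round $k$. In that round the logarithm of the number of leaves is $(1+o_P(1))\ell_k$, and the state frequencies tend to $\xi$ in probability. With sums taken over retained subtrees, Lemma \ref{lem:geom} gives
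$$O_A:=\sum_{x_a\in A}L_a=(2\xi(A)+o_P(1))\ell_k.$$
Lemmas \ref{lem:pars} and \ref{lem:round} then give
$$\sqrt{O_A}\big(\widehat R_k(A,B)-R(A,B)\big)=\sum_{x_a\in A}\frac{D_a(B)}{\sqrt{O_A}}+o_P(1).$$
Condition on the tree and on the process above the cut of round $k$. The sums on the right are independent, and converge to the stated normal laws. The corresponding sums for later rounds are fixed by this conditioning. Conditioning successively on the cuts gives joint convergence.
\end{IEEEproof}

Corollary \ref{cor:cov} follows by using rounds 0 and 1 for a separated model, and round 2 in general. The states are sorted into classes by Lemma \ref{lem:depth}, after declaring a rate to be zero when its estimate in round $k$ is below $\ell_k^{-1/4}$.

\section{Computing the Information on the Coalescent}\label{sec:info}

We show that the score $Z$ of Lemma \ref{lem:dom} is asymptotically a function of the data, so that little is lost in passing to $\E[Z\mid Y]$.

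\begin{IEEEproof}[Proof of Theorem \ref{thm:info}]
For $B\in\cP_k$ put $u(x,B)=\Delta(x,B)/R(x,B)$ if $x\notin B$, and $u(x,B)=0$ if $x\in B$. Let $\Delta^*$ be the direction with off-diagonal entries
$$\Delta^*(x,y)=R(x,y)\,u(x,B),\qquad y\in B.$$
Then $(\Delta-\Delta^*)V_k=0$. By Lemmas \ref{lem:dom} and \ref{lem:U}, the score of $\Delta-\Delta^*$ has mean square $O(\ell_{k+1})=o(\ell_k)$. Also $\|\Delta^*\|^2=\|\Delta\|_k^2$. Since scores are linear in the direction, we may assume $\Delta=\Delta^*$.

\smallskip

Let $F_k\subseteq T_n$ be the union of the subtrees retained in round $k$. With high probability the input tree of round $k$ lies in $U_k$. For $k=0$ this is trivial. If it holds for $k$, then with high probability every retained subtree contains a mark, since $me^{-qw^2}\to0$. These marks have rank at least $k$, so the output tree lies in $U_{k+1}$.

Thus $F_k\subseteq U_k$ with high probability, and $|F_k|=(2+o_P(1))\ell_k$. Together with Lemma \ref{lem:U} this gives
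\begin{equation}\label{eq:UF}
\frac{|U_k|}{2\ell_k}\to1\text{ in }L^1,\qquad|U_k\setminus F_k|=o_P(\ell_k).
\end{equation}

The part of $Z$ coming from $U_k\setminus F_k$ has conditional variance $O(|U_k\setminus F_k|)$, so it is $o_P(\sqrt{\ell_k})$. Within a retained subtree $a$, the state is $x_a$ except below marks. The marks lying below other marks of their subtree are not isolated, and by the proof of Lemma \ref{lem:pars} they number $o_P(\sqrt{\ell_k})$. The length of $F_k$ lying below such subtrees' marks has conditional mean at most $qh|F_k|=o_P(\sqrt{\ell_k})$. Therefore
\begin{equation}\label{eq:W}
\begin{gathered}
Z=W_k+o_P(\sqrt{\ell_k}),\\
W_k=\sum_{a\text{ retained}}\ \sum_{B\not\ni x_a}u(x_a,B)D_a(B).
\end{gathered}
\end{equation}
We set $W_k=0$ if the procedure has stopped.

\smallskip

Next we approximate $W_k$ by a function of $(T_n,Y)$, which may depend on $R$. Round $k$ supplies only the $\cP_{k+1}$-block of $x_a$, whereas $u(x_a,B)$ may depend on the state itself. To supply the state we use Theorem \ref{thm:thick}.

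The infinite coalescent is almost surely thick. Indeed, by the urn description each clade has a positive limiting share of the lineages, and $\sum_jj\tau_j=\infty$. So when $R$ is known, the proof of Theorem \ref{thm:thick} expresses the state of each taxon as a function of the infinite tree and its bases. By martingale convergence, the state of any fixed taxon can be recovered from $(T_n,Y)$ with high probability.

Fix $t>0$. The infinite coalescent has finitely many lineages of age $t$. Take the lowest-numbered taxon below each as a \emph{reference}. The age in $T_n$ of the cut of round $k$ tends to 0 in probability, so we may suppose it is less than $t$. Each subtree $a$ then lies in the same age-$t$ clade as one reference taxon. Let $y_a$ be the state of that taxon's ancestor at the cut. With high probability all the $y_a$ equal the states of their reference taxa, and so can be recovered from the data.

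The $y_a$ are determined by the process above the cut, and $\PP(y_a\ne x_a\mid T_n)\le2qt$. Hence replacing $u(x_a,B)$ by $u(y_a,B)$ in $W_k$ causes an error whose mean square, given $T_n$, is at most $Ct|F_k|$.

Now replace $\widetilde N_a(B)$ by $N_a(B)$, and replace the $\cP_{k+1}$-block of $x_a$ by the cluster of $a$. (As $R$ is known, clusters can be named by their nearest centers.) By Lemmas \ref{lem:pars} and \ref{lem:round} this causes an error $o_P(\sqrt{\ell_k})$. Letting $t\to0$ slowly, we obtain functions $g_n(T_n,Y)$ such that $Z/\sqrt{\ell_k}-g_n\to0$ in probability.

\smallskip

Given $U_k$, the sum in (\ref{eq:Z}) is a martingale with bounded jumps occurring at a bounded rate. Its fourth moment is thus at most $C(1+|U_k|)^2$. By Lemma \ref{lem:U}, $Z/\sqrt{\ell_k}$ is bounded in $L^4$. After truncating $g_n$ at a slowly growing height, the approximation therefore holds in $L^2$. Conditional expectation is the best $L^2$ approximation, so
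\begin{equation}\label{eq:L2}
\E\big(Z-\widehat Z(\Delta)\big)^2=o(\ell_k).
\end{equation}
By Lemma \ref{lem:dom},
$$\cI_{T_n}(\Delta)=O(1)+\E\big[\|\Delta\|^2|U_k|-(Z-\widehat Z(\Delta))^2\bigm|T_n\big].$$
The first claim follows from (\ref{eq:UF}) and (\ref{eq:L2}).

For the second claim, note that the input of round $k\ge1$ has at most $\ell_{k-1}$ leaves. So by (\ref{eq:tau}), $W_k/\sqrt{\ell_k}$ is also bounded in $L^4$, for every $k$. Then (\ref{eq:W}) and (\ref{eq:L2}) give $\E(\widehat Z(\Delta)-W_k)^2=o(\ell_k)$. The same holds for $\Delta'$ and its sum $W'_j$. If, say, $j<k$, then $W_k$ is determined by the tree and the process above the cut of round $j$, while $W'_j$ has conditional mean 0. Hence $\E[W'_jW_k\mid T_n]=0$.
\end{IEEEproof}

\section{Bounding the Information on Yule Trees}\label{sec:yule}

We now prove Theorem \ref{thm:yule}. The expected number of lineages of age $t$ is $\bar ne^{-bt}$, and each is the root of an independent Yule tree of age $t$. The length $L_t$ of such a tree satisfies
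\begin{equation}\label{eq:Lt}
\E L_t=(e^{bt}-1)/b,\qquad\E L_t^2\le2e^{2bt}/b^2,
\end{equation}
since its number of lineages after time $s$ is geometric with mean $e^{bs}$.

\begin{IEEEproof}[Proof of the upper bounds]
For level 0, use Lemma \ref{lem:dom} and (\ref{eq:Lt}). A direction of level 1 changes only switching rates. Let $\lambda=\epsilon\log b$, with $\epsilon$ to be chosen, and reveal the root state and the whole history on the set $\Gamma=\{z:L(z)>\lambda\}$. This carries information at most $C(1+|\Gamma|)$. By (\ref{eq:Lt}),
$$\E|\Gamma|\le\int_0^\infty\bar ne^{-bt}\min\Big(1,\frac{2e^{2bt}}{b^2\lambda^2}\Big)dt\le\frac{C\bar n}{b^2\lambda}.$$

The rest of the tree consists of subtrees of length at most $\lambda$. They are conditionally independent, so their informations add. On one of them, generate the substitutions from a Poisson process of rate $q$, applying $I+Q_i/q$ at a point where the class is $i$. Between these points the class switches at its usual rates. All entries of the matrices $I+Q_i/q$ are at least some $\gamma>0$.

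Reveal the points, say $\nu$ in number, and the list $Y'$ of bases just below them. These determine the bases at the leaves. Let $d(z)$ denote distance from the root of the subtree. Let $Z'$ be the score of the switching history on the union of the lines leading to the points. Given the points, $\E|Z'|\le C\sum_zd(z)$, and each value of $Y'$ has probability at least $\gamma^\nu$. So the information in $Y'$ is
\begin{align*}
\sum_{y}\frac{\E[Z';Y'=y]^2}{\PP(Y'=y)}&\le\gamma^{-\nu}(\E|Z'|)^2\\
&\le C\nu\gamma^{-\nu}\sum_zd(z)^2.
\end{align*}
Averaging over the points gives at most $Ce^{C\lambda}\int d(z)^2dz$.

Summed over the subtrees, these integrals are at most $2\int_{T\setminus\Gamma}\operatorname{age}(z)L(z)\,dz$. This has expectation at most
$$2\int_0^\infty\bar ne^{-bt}\,t\min(e^{bt}/b,\lambda)\,dt\le C\bar nb^{-3}\log^2b,$$
as one sees by splitting the integral at $t=3(\log b)/b$. Choose $\epsilon$ so that $e^{C\lambda}\le\sqrt b$. Since $\bar n\ge b^3$, the total is $O(\bar n/(b^2\log b))$.
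\end{IEEEproof}

For the lower bounds we need clades whose root states can be read with error probability $O(1/b)$.

\begin{lem}\label{lem:read}
There are constants $\alpha_0\ge1$ and $C$ such that the following holds for large $b$. Let $\alpha_0\log b\le\lambda\le\log^2b$ and $e^{bt}=b\lambda$. Call a Yule tree of age $t$ \emph{good} if its length lies in $[\lambda/3,30\lambda]$ and $\int L(z)^2dz\le30\lambda^2/b$.

The tree is good with probability at least $1/10$. On a good tree there is an estimator $\hat x$ of the root state whose matrix $M(x,y)=\PP(\hat x=y\mid X_{\rm root}=x)$ satisfies $|M-I|\le C/b$ entrywise. With the estimator held fixed, $|\dot M|\le C\sqrt{\lambda/b}$ if $\Delta$ has level 0, and $|\dot M|\le C/b$ if $\Delta$ has level 1.
\end{lem}

\begin{IEEEproof}
By (\ref{eq:Lt}) and the Paley--Zygmund inequality, the length exceeds $\lambda/3$ with probability at least $1/5$. Also $\E\int L(z)^2dz\le2\lambda^2/b$. Markov's inequality now gives the first claim.

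On a good tree take the paths of Lemma \ref{lem:paths}, so that $\Lambda\ge\lambda/7$. Note that $t\le2(\log b)/b$. Choose one end of each path, weight it by the length of the path, and estimate the root base by weighted majority. A mark at $z$ lies above ends of total weight at most $L(z)+2t$. Since $\int L(z)\,dz\le30\lambda t$, the sum of $L(z)+2t$ over all marks has second moment $O(\lambda^2/b)$. So the base is wrong with probability $O(1/b)$.

Next, the points that can form a pair counted by $J$ with a given point $z$ have length at most $L(z)+4t$. The variance formula for sums over pairs of Poisson points gives
\begin{equation}\label{eq:J2}
\E J^2\le(\E J)^2+C\,\E J+C\int(L(z)+4t)^2dz\le\frac{C\lambda^2}b.
\end{equation}
Let $\hat x$ be the state, with the estimated base, whose substitution rates are nearest to the ratios $N/\Lambda$. The model is separated, so by (\ref{eq:J2}) and Poisson tails the error probability is at most $C/b+Ce^{-\gamma\lambda}$. This is $O(1/b)$ when $\alpha_0$ is large.

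For $y\ne x$, Lemma \ref{lem:dom} with root state $x$ gives $\dot M(x,y)=\E[Z;\ \hat x=y]$. At level 0, apply the Cauchy--Schwarz inequality. At level 1, let $\nu$ count the marks in $U_1$, so that
$$|Z|\le C(\nu+|U_1|)\le C\big(1+\nu(\nu-1)+|U_1|^2\big).$$
The length $|U_1|$ is at most $t$ times the number of marks on the tree. Hence $\E\nu(\nu-1)=q^2\E|U_1|^2=O(\lambda^2t^2)=o(1/b)$, and so $|\dot M(x,y)|\le C/b$. The diagonal entries are bounded using the row sums.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds]
Put $\lambda=\alpha_0\log b$ and $e^{bt}=b\lambda$, and let $\alpha\ge1$ be a constant to be chosen. A lineage of age $t+(\alpha+1)/b$ gives a \emph{fork} if
\begin{itemize}
\item its first split occurs within time $1/b$, at a vertex $v$;
\item the tree growing from the first daughter of $v$ is good; and
\item the second daughter does not split before age $t$, and is then the root of a good tree.
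\end{itemize}
This has probability bounded below in terms of $\alpha$. So the number $F$ of forks satisfies $\E F\ge\gamma_\alpha\bar n/(b\lambda)$. In a fork, let $\hat x_1,\hat x_2$ and $M_1,M_2$ be the estimators and matrices of Lemma \ref{lem:read}. Let $s\in[\alpha/b,(\alpha+1)/b]$ be the distance from $v$ to the root of the second good tree.

For a statistic $g$ of the fork, put $\phi(x')=\E[g\mid X_v=x']$ and
$$f=g-(M_1^{-1}\phi)(\hat x_1).$$
Then $\E[f\mid X_v]=0$. Thus the statistics $f$ of different forks are uncorrelated. With $f$ held fixed, the derivative of $\E f$ in direction $\Delta$ is
\begin{equation}\label{eq:der}
\sum_{x'}\mu_{x'}\big(\dot\phi-\dot M_1M_1^{-1}\phi\big)(x').
\end{equation}

At level 1, choose $x\ne y$ with $\Delta(x,y)\ne0$, and let $g$ indicate that $\hat x_1=x$ and $\hat x_2=y$. Then
$$\phi(x')=M_1(x',x)\,(e^{sR}M_2)(x',y)=O(\alpha/b),$$
so $\E f^2=O(\alpha/b)$. By Lemma \ref{lem:read}, the derivative (\ref{eq:der}) equals
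$$s\mu_x\Delta(x,y)+O(1/b)+O(\alpha^2/b^2),$$
with constants independent of $\alpha$. Fix $\alpha$ so large that the first term dominates for large $b$. The Cram\'er--Rao inequality, applied to the sum of $f$ over the forks, gives $\cI_T(\Delta)\ge\gamma F/b$.

At level 0, take $\alpha=1$. Choose $x$ and $B\in\cP_0$ with $x\notin B$ and $\Delta(x,B)\ne0$. In the second good tree, let $N$ count the paths joining the base of $x$ to $B$. Let $g=N-\Lambda R(x,B)$ if $\hat x_1=x$, and $g=0$ otherwise.

Given $X_v=x$, a path of length $d$ is counted with probability $d\,(R(x,B)+O(t))$, and this probability has derivative $d\,(\Delta(x,B)+O(t))$. Both facts follow by expanding the matrix exponentials. For other values of $X_v$, the probability and its derivative are $O(d)$. By Lemma \ref{lem:read}, it follows that $\phi=o(1)$ and that (\ref{eq:der}) equals $\mu_x\Lambda\Delta(x,B)+o(1)$.

Moreover $\E f^2=O(\lambda)$. When the second tree has root state $x$, this follows from Lemma \ref{lem:paths} and (\ref{eq:J2}). The probability that it has another root state while $\hat x_1=x$ is $O(1/b)$, and the conditional second moment of $N$ is always $O(\lambda^2)$. The Cram\'er--Rao inequality now gives $\cI_T(\Delta)\ge\gamma F\lambda$.

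Taking expectations over the tree gives both lower bounds.
\end{IEEEproof}

\end{document}
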